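# Sharp parameter ranges for Ishikawa steps in a Tseng-type split algorithm and in the classical iteration

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** For an $L$-Lipschitz pseudocontraction, $L>1$, the Ishikawa step with inner weight $\alpha$ and outer weight $\mu$ is customarily used with $\mu\le\alpha<1/(1+\sqrt{1+L^2})$. We study how far this restriction can be relaxed. We first treat the split algorithm of Yao, Shahzad, Postolache and Yao with globally Lipschitz operators. Up to boundary cases, we find all constant weights and split stepsizes that guarantee strong convergence for every choice in $(0,1)$ of the two parameters of its first Tseng step. The exact limit for $\alpha$ is $1/(L+1)$. For the Ishikawa iteration alone, the exact limit is $1/L$. When $\mu\ge\alpha/(1+\alpha)$, it converges weakly to a fixed point for every such operator that has one if and only if $\mu<2\alpha/(1+2\alpha+\alpha^2L^2)$. The lower bound on $\mu$ cannot be omitted. If $1/(\mu(L+1))$ is not an integer and $\alpha$ is close enough to $1/L$, a nonlinear example in $\mathbb R^5$ has unbounded iterates.

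*Key words and phrases.* Ishikawa iteration, pseudocontractive operator, pseudomonotone operator, split problem, sharp stepsize.

## 1. INTRODUCTION

Throughout, $H$ is a real Hilbert space, $D\subset H$ is nonempty, closed and convex, and $\operatorname{proj}_D$ is the metric projection onto $D$. We write $\operatorname{Fix}(f)$ for the fixed point set of $f$. For $\psi:H\to H$, put
$$\operatorname{Sol}(D,\psi)=\{p\in D:\langle\psi(p),x-p\rangle\ge0,\ \forall x\in D\}.$$

**Definition 1.1.** We use the following notions.

- $f$ is *pseudocontractive* if $\langle f(x)-f(y),x-y\rangle\le\|x-y\|^2$ for all $x,y$, that is, if $I-f$ is monotone.
- $\psi$ is *pseudomonotone* if $\langle\psi(x),y-x\rangle\ge0$ implies $\langle\psi(y),y-x\rangle\ge0$.
- $\psi$ satisfies (adc) if $x^k\rightharpoonup p$ and $\liminf_k\|\psi(x^k)\|=0$ imply $\psi(p)=0$.

The Mann iteration can fail for Lipschitz pseudocontractions [3]. The standard tool for this class is the step of Ishikawa [9],
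$$T^f_{\alpha,\mu}(x)=(1-\mu)x+\mu f\big((1-\alpha)x+\alpha f(x)\big),\qquad \alpha,\mu\in(0,1).\tag{1.1}$$
For an $L$-Lipschitz $f$, Ishikawa's estimate gives a descent when
$$\mu\le\alpha<\alpha_L:=\frac1{1+\sqrt{1+L^2}}.\tag{1.2}$$
This condition has been carried into many later algorithms, see, e.g., [7, 18, 19].

Yao, Shahzad, Postolache and Yao [18] considered the split problem of finding a point of
$$\Gamma=\{x\in\operatorname{Fix}(f)\cap\operatorname{Sol}(C,\phi):\ Ax\in\operatorname{Fix}(g)\cap\operatorname{Sol}(Q,\varphi)\},\tag{1.3}$$
where $f,g$ are pseudocontractive, $\phi,\varphi$ are pseudomonotone and $A$ is bounded and linear. Their algorithm combines two Ishikawa steps, two self-adaptive Tseng steps, a split step and a viscosity step. They prove strong convergence when both Ishikawa steps obey (1.2) and the split stepsize is below $1/\|A\|^2$.

In this paper, we ask how far these restrictions can be relaxed. For $L>1$, define
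$$M_L(\alpha)=\frac{2\alpha}{1+2\alpha+\alpha^2L^2},\qquad
m_L(\alpha)=\begin{cases}\min\Big\{M_L(\alpha),\dfrac{2\alpha(1-\alpha-\alpha L)}{(1-\alpha L)^2}\Big\},&\alpha\le\frac1{L+1},\\[2mm]0,&\alpha>\frac1{L+1}.\end{cases}\tag{1.4}$$
We obtain three results.

1. In the split algorithm with globally Lipschitz operators, (1.2) can be replaced for $f$ by $\mu<m_L(\alpha)$. The conditions on the image side can be replaced by the positive definiteness of a $2\times2$ matrix (Theorem 3.1). If either condition is strictly violated, the algorithm can stall at a non-solution for some admissible parameters of the first Tseng step. If $\alpha>1/(L+1)$, it can stall whatever the other parameters are (Theorem 3.2).
2. The iteration $x^{k+1}=T^f_{\alpha,\mu}(x^k)$ tolerates every $\alpha<1/L$ when $\mu$ is suitably chosen, although it may then move away from a fixed point. For $\mu\ge\alpha/(1+\alpha)$, the exact condition for guaranteed weak convergence is $\mu<M_L(\alpha)$ (Theorem 3.3).
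3. For affine $f$ with a fixed point, the conditions $\alpha<1/L$ and $\mu<M_L(\alpha)$ suffice. For nonlinear $f$ they do not: the iteration can diverge for $\alpha$ near $1/L$ whenever $1/(\mu(L+1))$ is not an integer (Appendix).

For instance, if $L=2$, the customary bound on $\alpha$ is $0.309\ldots$, while the two exact limits are $1/3$ and $1/2$.

Several earlier ideas enter the proofs. The estimate for a relaxed Tseng step is essentially that of Boţ, Csetnek and Vuong [2]. Our matrix condition corresponds to the composition rule for averaged and conically averaged operators [12, 1], whose tightness for averaged operators is shown in [8]. The number $1/(L+1)$ occurs in [17] as a sufficient bound for a different, hybrid, method. Our comparison of consecutive residuals is modelled on the extragradient analysis in [5]. Cyclic orbits have been used to show that quadratic stability of the heavy-ball method does not imply convergence [11], and orbits built on roots of unity are used for this purpose in [6]. Sharp parameter ranges for reflected gradient and golden ratio methods are studied in [14, 15]. To our knowledge, the ranges for the Ishikawa step given here, and the nonlinear examples that delimit them, are new.

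## 2. PRELIMINARIES

We use two classical facts. By Kirszbraun's theorem [10], a Lipschitz map from a subset of a Euclidean space into a Euclidean space extends to the whole space with the same constant. By Opial's lemma [13], $\{x^k\}$ converges weakly to a point of a nonempty set $S$ if its weak cluster points lie in $S$ and $\|x^k-z\|$ converges for each $z\in S$.

**Lemma 2.1** ([4]). *If $\psi$ is continuous and pseudomonotone, then $\operatorname{Sol}(D,\psi)=\{p\in D:\langle\psi(x),x-p\rangle\ge0,\ \forall x\in D\}$. In particular, this set is closed and convex.*

**Lemma 2.2** (cf. [19]). *Let $f:D\to D$ be continuous and pseudocontractive. Then $\operatorname{Fix}(f)$ is closed and convex. If $x^k\rightharpoonup p$ and $x^k-f(x^k)\to0$, then $p\in\operatorname{Fix}(f)$.*

*Proof.* Put $B=I-f$. Every fixed point $p$, and every weak limit $p$ as above, satisfies $\langle B(x),x-p\rangle\ge0$ for all $x\in D$. These inequalities define a closed convex subset of $D$. They imply $B(p)=0$, on taking $x=p-tB(p)\in D$ and letting $t\downarrow0$. □

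**Lemma 2.3** (from the proof of [18, Lemma 3.6]). *Let $\psi:H\to H$ be Lipschitz and pseudomonotone and satisfy (adc). Let $y^k=\operatorname{proj}_D[v^k-\gamma_k\psi(v^k)]$ with $\inf_k\gamma_k>0$. If $v^k\rightharpoonup p$ and $v^k-y^k\to0$, then $p\in\operatorname{Sol}(D,\psi)$.*

*Proof.* Clearly $p\in D$. By (adc), we may assume $\inf_k\|\psi(v^k)\|>0$. Fix $x\in D$. The projection inequality gives $\epsilon_k:=\max\{0,\langle\psi(v^k),v^k-x\rangle\}\to0$. The points $x_k=x+\epsilon_k\psi(v^k)/\|\psi(v^k)\|^2$ tend to $x$ and satisfy $\langle\psi(v^k),x_k-v^k\rangle\ge0$. Hence $\langle\psi(x_k),x_k-v^k\rangle\ge0$, and in the limit $\langle\psi(x),x-p\rangle\ge0$. Apply Lemma 2.1. □

**Lemma 2.4** (cf. [2]). *Let $\psi$ be pseudomonotone, $z\in\operatorname{Sol}(D,\psi)$, $\gamma,\delta>0$ and $s\in(0,1)$. For $v\in H$, put*
$$y=\operatorname{proj}_D[v-\gamma\psi(v)],\qquad u=(1-\delta)v+\delta y+\delta\gamma[\psi(v)-\psi(y)].\tag{2.5}$$
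*If $\gamma\|\psi(v)-\psi(y)\|\le s\|v-y\|$, then*
$$2\langle v-u,v-z\rangle\ge\frac{2}{\delta(1+s)}\|v-u\|^2,\qquad\|v-u\|\ge\delta(1-s)\|v-y\|.$$

*Proof.* Let $e=(v-u)/\delta=(v-\gamma\psi(v)-y)+\gamma\psi(y)$. The projection inequality and pseudomonotonicity give $\langle e,y-z\rangle\ge0$. Also $\|e-(v-y)\|\le s\|v-y\|$, so $(1-s)\|v-y\|\le\|e\|\le(1+s)\|v-y\|$. Therefore
$$2\langle e,v-z\rangle\ge2\langle e,v-y\rangle\ge\|e\|^2+(1-s^2)\|v-y\|^2\ge\frac2{1+s}\|e\|^2.\qquad\square$$

**Lemma 2.5** ([16]). *Let $a_k\ge0$ and $a_{k+1}\le(1-b_k)a_k+b_kc_k$, where $b_k\in(0,1)$, $\sum b_k=\infty$ and $\limsup c_k\le0$. Then $a_k\to0$.*

## 3. MAIN RESULTS

We begin with the split algorithm and then turn to the Ishikawa iteration alone. Fix $L_1,L_2>1$. The data of (1.3) are assumed to satisfy the following.

**(A)** $C\subset H_1$ and $Q\subset H_2$ are nonempty closed convex subsets of real Hilbert spaces, and $A:H_1\to H_2$ is bounded, linear and nonzero. The operators $f:H_1\to H_1$ and $g:H_2\to H_2$ are pseudocontractive with Lipschitz constants $L_1$ and $L_2$. The operators $\phi$ and $\varphi$ are pseudomonotone and Lipschitz on $H_1$ and $H_2$, respectively, and satisfy (adc). The map $F:C\to C$ is a contraction with constant $\kappa\in[0,1)$, and $\Gamma\ne\emptyset$.

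In [18], $\phi$ and $\varphi$ are stated to be Lipschitz on $C$ and $Q$. The proof there applies the Lipschitz inequalities at points that need not lie in these sets, so we assume them globally.

Let $\alpha,\mu,\sigma,\tau,\delta,\omega,\nu\in(0,1)$, let $\lambda,\varepsilon>0$ and let $\{\beta_k\}\subset(0,1)$. The following is [18, Algorithm 3.1] with constant Ishikawa weights and split stepsize $\varepsilon/\|A\|^2$.

**Algorithm 3.1.** Take $x^0\in C$ and $\eta_0,\zeta_0>0$. For $k=0,1,\dots$, perform the following steps.

*Step 1.* Compute
$$\begin{aligned}
v^k&=T^f_{\alpha,\mu}(x^k),\\
y^k&=\operatorname{proj}_C[v^k-\eta_k\phi(v^k)],\\
u^k&=(1-\delta)v^k+\delta y^k+\delta\eta_k[\phi(v^k)-\phi(y^k)],\\
w^k&=\operatorname{proj}_Q[Au^k-\zeta_k\varphi(Au^k)],\\
t^k&=(1-\lambda)Au^k+\lambda w^k+\lambda\zeta_k[\varphi(Au^k)-\varphi(w^k)],\\
q^k&=T^g_{\sigma,\tau}(t^k).
\end{aligned}$$

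*Step 2.* Put $z^k=\operatorname{proj}_C[u^k+\varepsilon\|A\|^{-2}A^*(q^k-Au^k)]$ and
$$x^{k+1}=\beta_kF(x^k)+(1-\beta_k)z^k.\tag{3.6}$$

*Step 3.* Reading a quotient with zero denominator as $+\infty$, put
$$\eta_{k+1}=\min\Big\{\eta_k,\frac{\omega\|y^k-v^k\|}{\|\phi(y^k)-\phi(v^k)\|}\Big\},\qquad
\zeta_{k+1}=\min\Big\{\zeta_k,\frac{\nu\|w^k-Au^k\|}{\|\varphi(w^k)-\varphi(Au^k)\|}\Big\}.$$

Set
$$P=\frac2{\lambda(1+\nu)},\qquad R=\frac{m_{L_2}(\sigma)}{\tau},\qquad E=\begin{pmatrix}P-\varepsilon&1-\varepsilon\\1-\varepsilon&R-\varepsilon\end{pmatrix}.$$
Our conditions on the parameters are

(C1): $\beta_k\to0$ and $\sum\beta_k=\infty$;

(C2): $\mu<m_{L_1}(\alpha)$;

(C3): $E$ is positive definite, or equivalently, $PR>1$ and $\varepsilon<\dfrac{PR-1}{P+R-2}$.

**Remark 3.1.** The two expressions in the minimum in (1.4) equal
$$\alpha+\frac{\alpha(1-2\alpha-\alpha^2L^2)}{1+2\alpha+\alpha^2L^2}\qquad\text{and}\qquad\alpha+\frac{\alpha(1-2\alpha-\alpha^2L^2)}{(1-\alpha L)^2}.$$
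Thus $m_L(\alpha)=M_L(\alpha)>\alpha$ for $\alpha<\alpha_L$, and the two branches meet at $(\alpha_L,\alpha_L)$. The parameter restrictions of [18] therefore give (C2) and $\varepsilon<1<\min\{P,R\}$, which implies (C3).

We need four lemmas. For an operator $f$, a weight $\alpha$ and a point $x$, write
$$a=x-f(x),\qquad y=x-\alpha a,\qquad h=f(x)-f(y),\qquad d=x-f(y)=a+h.\tag{3.7}$$
Then $T^f_{\alpha,\mu}(x)=x-\mu d$ and $y-f(y)=d-\alpha a$.

**Lemma 3.6.** *Let $f:D\to D$ be an $L$-Lipschitz pseudocontraction and $z\in\operatorname{Fix}(f)$. Then $(1-\alpha L)\|a\|\le\|d\|\le(1+\alpha L)\|a\|$. If $\alpha\le1/(L+1)$, then*
$$2\langle d,x-z\rangle\ge m_L(\alpha)\|d\|^2.\tag{3.8}$$

*Proof.* The first assertion follows from $\|h\|\le\alpha L\|a\|$. Put
$$U=\alpha^2L^2\|a\|^2-\|h\|^2,\qquad Y=\alpha\|a\|^2-\langle h,a\rangle.$$
The hypotheses on $f$ give $U\ge0$ and $0\le Y\le\alpha(1+L)\|a\|^2$. For every $\alpha\in(0,1)$,
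$$\|d\|^2=(1+2\alpha+\alpha^2L^2)\|a\|^2-2Y-U.\tag{3.9}$$
By the monotonicity of $I-f$, again for every $\alpha\in(0,1)$,
$$\langle d,x-z\rangle=\alpha\langle a,x-z\rangle+\langle d-\alpha a,y-z\rangle+\alpha\langle d-\alpha a,a\rangle\ge\alpha(\|a\|^2-Y).\tag{3.10}$$
With $m=m_L(\alpha)$, it follows that
$$2\langle d,x-z\rangle-m\|d\|^2\ge2\alpha(\|a\|^2-Y)-m\big[(1+2\alpha+\alpha^2L^2)\|a\|^2-2Y\big].$$
The right side is affine in $Y$. At $Y=0$ it is nonnegative because $m\le M_L(\alpha)$. At $Y=\alpha(1+L)\|a\|^2$ it equals $[2\alpha(1-\alpha-\alpha L)-m(1-\alpha L)^2]\|a\|^2\ge0$. □

The next lemma shows that (3.8) is optimal for operators defined on the whole plane, which we identify with $\mathbb C$.

**Lemma 3.7.** *Let $L>1$, $\alpha\in(0,1)$ and $m'>m_L(\alpha)$. There are an $L$-Lipschitz pseudocontraction $f:\mathbb C\to\mathbb C$ with $f(0)=0$ and a unit vector $x\notin\operatorname{Fix}(f)$ such that $2\langle d,x\rangle<m'\|d\|^2$. If $\alpha>1/(L+1)$, they can be chosen with $\langle d,x\rangle=0$ and $d\neq0$.*

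*Proof.* For
$$f(x)=\big(1+i\sqrt{L^2-1}\big)x,\tag{3.11}$$
we have $U=Y=0$ and equality in (3.10). Hence $2\langle d,x\rangle=M_L(\alpha)\|d\|^2$, with $d\ne0$ for $x\neq0$. This settles the first branch of $m_L$.

For the remaining cases, take $K\in(0,L+1)$ and a small $\epsilon>0$. Put
$$j=\frac{\pi}{2\pi-2\epsilon}<1,\qquad c^2=\frac{2K\epsilon}{(1-j^2)(\pi-\epsilon)}.$$
Define continuous functions $u,s$ on $[-\epsilon,2\pi-\epsilon]$ by
$$\begin{aligned}&u(t)=0,&&s(t)=Kt&&\text{for }|t|\le\epsilon,\\
&u(t)=c\sin\big(j(t-\epsilon)\big),&&s'(t)=u'(t)^2-u(t)^2&&\text{for }\epsilon<t<2\pi-\epsilon.\end{aligned}$$
The integral of $s'$ over the second interval is $c^2(j^2-1)(\pi-\epsilon)=-2K\epsilon$. Thus $u$ and $s$ extend to Lipschitz $2\pi$-periodic functions. Set
$$B(\rho e^{it})=\big(u(t)^2+is(t)\big)\rho e^{it}\quad(\rho\ge0),\qquad f=I-B.$$
The map $B$ is Lipschitz, and it is smooth off the rays $t=\pm\epsilon$. In the frame $(e^{it},ie^{it})$, its derivative is
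$$\begin{pmatrix}u^2&2uu'-s\\ s&u^2+s'\end{pmatrix}.$$
The symmetric part is $\operatorname{diag}(0,K)$ in the sector $|t|<\epsilon$ and $(u,u')^{\mathsf T}(u,u')$ outside it. Both matrices are positive semidefinite, so $B$ is monotone.

The quantities $u^2,uu',u'^2,s$ are $O(\epsilon)$, uniformly in $K$. Hence $f$ has Lipschitz constant at most $\max\{1,|K-1|\}+O(\epsilon)$, which is below $L$ for small $\epsilon$.

Let $x=e^{it}$ with $0<t\le\epsilon$. Then $a=iKtx\ne0$, and $y=(1-i\alpha Kt)x$ has argument $t'=t-\arctan(\alpha Kt)$. If $|t'|\le\epsilon$, then
$$d=\alpha a+B(y)=\big(\alpha K^2tt'+iK(\alpha t+t')\big)x.\tag{3.12}$$
Suppose that $\alpha\le1/(L+1)$. With $K$ and $\epsilon$ fixed, (3.12) gives
$$\lim_{t\downarrow0}\frac{2\langle d,x\rangle}{\|d\|^2}=\frac{2\alpha(1-\alpha K)}{(1+\alpha-\alpha K)^2}.$$
As $K\uparrow L+1$, this tends to the second branch of $m_L$.

If $\alpha>1/(L+1)$, take $t=\epsilon$ and $K=\tan\epsilon/(\alpha\epsilon)$. As $\epsilon\downarrow0$, we have $K\to1/\alpha<L+1$, so $f$ is $L$-Lipschitz for small $\epsilon$. Now $t'=0$, and (3.12) gives $d=i\alpha K\epsilon x$. □

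We also need a converse to Lemma 2.4.

**Lemma 3.8.** *Let $H$ be finite-dimensional, $\gamma,\delta>0$ and $\omega\in(0,1)$. Suppose that $u,v\in H$ satisfy*
$$2\langle v-u,v\rangle>\frac2{\delta(1+\omega)}\|v-u\|^2.\tag{3.13}$$
*There is a Lipschitz pseudomonotone $\psi$ satisfying (adc), with $\psi(0)=0\ne\psi(v)$, such that (2.5) holds with $D=H$ and $\gamma\|\psi(v)-\psi(y)\|=\omega\|v-y\|$.*

*Proof.* Put $e=v-u$ and $y=v-e/(\delta(1+\omega))$. By (3.13), $0<\langle e,y\rangle<\langle e,v\rangle$. Choose a Lipschitz function $\chi$ that vanishes on $(-\infty,0]$, is positive on $(0,\infty)$ and satisfies
$$\chi(\langle e,y\rangle)=\frac1{\gamma\delta},\qquad\chi(\langle e,v\rangle)=\frac1{\gamma\delta(1+\omega)}.$$
Let $\psi(x)=\chi(\langle e,x\rangle)e$. If $\chi(t)(t-s)<0$, then $0<t<s$, and so $\chi(s)(t-s)<0$. This proves pseudomonotonicity. Condition (adc) follows from continuity in finite dimension. Finally, $v-\gamma\psi(v)=y$, $v-\delta\gamma\psi(y)=u$ and $\psi(y)=(1+\omega)\psi(v)$, which give the stated identities. □

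Such a step leaves the self-adaptive stepsize unchanged. If $\|u\|<\|v\|$, then (3.13) holds whenever $\delta(1+\omega)$ is close enough to $2$. A Tseng step can thus undo any move that increases the distance to the solution $0$.

**Lemma 3.9.** *Let $F:D\to D$ be a $\kappa$-contraction, let $S\subset D$ be nonempty, closed and convex, and let $\hat x=\operatorname{proj}_SF(\hat x)$. Let $x^k,z^k\in D$ satisfy (3.6), and assume (C1). Put $V(x)=\|x-\hat x\|^2+W(x)^2$, where $W:D\to[0,\infty)$ is Lipschitz. Suppose that there are $c>0$ and $r_k\ge0$ such that*

(a) *$V(z^k)\le V(x^k)-cr_k^2$ and $\|z^k-x^k\|+W(x^k)\le r_k/c$ for all large $k$;*

(b) *$x^{k_i}\rightharpoonup p$ and $r_{k_i}\to0$ imply $p\in S$.*

*Then $x^k\to\hat x$.*

*Proof.* Put $N_k=1+\|x^k-\hat x\|+r_k$, $e^k=F(x^k)-z^k$ and $\pi_k=\langle F(\hat x)-\hat x,x^k-\hat x\rangle$. By (a), $\|e^k\|=O(N_k)$ and $W(z^k)=O(r_k)$. Since $x^{k+1}=z^k+\beta_ke^k$,
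$$V(x^{k+1})\le V(z^k)+2\beta_k\langle e^k,z^k-\hat x\rangle+O(\beta_kr_kN_k+\beta_k^2N_k^2).$$
Moreover,
$$\langle e^k,z^k-\hat x\rangle=\langle F(x^k)-x^k,x^k-\hat x\rangle+O(r_kN_k)\le-(1-\kappa)V(x^k)+\pi_k+O(r_kN_k).$$
By Young's inequality, the total error is at most $\frac c4r_k^2+O\big(\beta_k^2(1+V(x^k)+r_k^2)\big)$. Hence, for large $k$,
$$V(x^{k+1})\le\big(1-(1-\kappa)\beta_k\big)V(x^k)+\beta_kb_k,\qquad b_k=2\pi_k-\frac{cr_k^2}{2\beta_k}+O(\beta_k).$$
As $2\pi_k\le\frac{1-\kappa}2V(x^k)+O(1)$, the sequence $\{x^k\}$ is bounded.

Suppose that $b_k\ge\epsilon>0$ along a subsequence. Along it, $r_k^2=O(\beta_k)\to0$ and $\liminf\pi_k>0$. A further subsequence of $\{x^k\}$ converges weakly to some $p$, and $p\in S$ by (b). Then $\pi_k\to\langle F(\hat x)-\hat x,p-\hat x\rangle\le0$ along this subsequence, a contradiction. Thus $\limsup b_k\le0$, and Lemma 2.5 applies. □

We can now prove the convergence theorem and its converse.

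**Theorem 3.1.** *Under (A) and (C1)–(C3), for all $\delta,\omega\in(0,1)$, the sequence $\{x^k\}$ of Algorithm 3.1 converges strongly to $\hat x=\operatorname{proj}_\Gamma F(\hat x)$.*

*Proof.* By Lemmas 2.1 and 2.2, $\Gamma$ is closed and convex. Conditions (C2) and (C3) force $\alpha<1/(L_1+1)$ and $\sigma<1/(L_2+1)$. Choose $\omega'\in(\omega,1)$ and $\nu'\in(\nu,1)$ so that $E$ stays positive definite when $P$ is replaced by $P'=2/(\lambda(1+\nu'))$.

The sequences $\{\eta_k\}$ and $\{\zeta_k\}$ are nonincreasing, and they have positive limits because $\phi$ and $\varphi$ are Lipschitz. By Step 3, for large $k$, Lemma 2.4 applies to the two Tseng steps with $s=\omega'$ and $s=\nu'$. Together with Lemma 3.6, it yields
$$\|u^k-\hat x\|^2\le\|x^k-\hat x\|^2-\Big(\frac{m_{L_1}(\alpha)}\mu-1\Big)\|x^k-v^k\|^2-\Big(\frac2{\delta(1+\omega')}-1\Big)\|v^k-u^k\|^2.\tag{3.14}$$
Put $e_1=Au^k-t^k$ and $e_2=t^k-q^k$. The same lemmas give
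$$2\langle e_1+e_2,Au^k-A\hat x\rangle\ge P'\|e_1\|^2+R\|e_2\|^2+2\langle e_1,e_2\rangle.$$
Consequently,
$$\|z^k-\hat x\|^2\le\|u^k-\hat x\|^2-\frac{\varepsilon}{\|A\|^2}\Big[(P'-\varepsilon)\|e_1\|^2+2(1-\varepsilon)\langle e_1,e_2\rangle+(R-\varepsilon)\|e_2\|^2\Big].\tag{3.15}$$
Let $r_k^2=\|x^k-v^k\|^2+\|v^k-u^k\|^2+\|e_1\|^2+\|e_2\|^2$. Since $x^k\in C$, we have $\|z^k-x^k\|=O(r_k)$. By (3.14) and (3.15), condition (a) of Lemma 3.9 holds with $W=0$.

Suppose that $x^k\rightharpoonup p$ and $r_k\to0$ along a subsequence. Along it, $v^k\rightharpoonup p$ and $Au^k,t^k\rightharpoonup Ap$. By Lemmas 2.4 and 3.6, the vectors $x^k-f(x^k)$, $v^k-y^k$, $Au^k-w^k$ and $t^k-g(t^k)$ tend to zero. Lemmas 2.2 and 2.3 give $p\in\Gamma$. Thus (b) holds, and Lemma 3.9 completes the proof. □

**Remark 3.2.** The constants in this proof are uniform when $(\alpha,\mu,\sigma,\tau)$ varies with $k$ in a compact set on which (C2) and (C3) hold. The theorem therefore extends to such variable weights, which include those of [18].

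We say that Algorithm 3.1 *can stall* for given parameters if, for all $\eta_0,\zeta_0$ and $\{\beta_k\}$, there are data satisfying (A) in dimension at most three and a point $x^0\in C\setminus\Gamma$ such that $x^k=x^0$ for all $k$.

**Theorem 3.2.** (i) *Suppose that $\mu>m_{L_1}(\alpha)$ or that $E$ has a negative eigenvalue. Then Algorithm 3.1 can stall for all $\delta,\omega\in(0,1)$ sufficiently close to $1$.*

(ii) *If $\alpha>1/(L_1+1)$ or $\sigma>1/(L_2+1)$, it can stall for all values of the other parameters.*

*Proof.* In each example $0\in\Gamma$ and $F\equiv x^0$. It suffices to arrange that $z^0=x^0$ and that the stepsizes do not change.

(i) Let $\mu>m_{L_1}(\alpha)$. Lemma 3.7 with $m'=\mu$ gives $f$ and $x^0\notin\operatorname{Fix}(f)$ with $\|v^0\|>\|x^0\|$. Take $H_1=H_2=C=Q=\mathbb C$, $A=g=I$ and $\varphi=0$. For $\delta,\omega$ near $1$, Lemma 3.8 gives $\phi$ with $u^0=x^0$. Then $z^0=x^0$.

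Now suppose that $E$ has a negative eigenvalue. By continuity, there are $\xi\ne0$, $P'>P$ and $R'>R$ such that
$$P'\xi^2+2\xi+R'<\varepsilon(1+\xi)^2.\tag{3.16}$$
Apply Lemma 3.7 with $L_2$, $\sigma$ and $m'=\tau R'$. We obtain an operator $g_0$ and a point $x$ for which $e=x-T^{g_0}_{\sigma,\tau}(x)$ satisfies $2\langle e,x\rangle<R'\|e\|^2$. In particular, $e\neq0$.

Take $H_1=H_2=C=Q=\mathbb C\times\mathbb R$, $A=f=I$ and $g=g_0\times I$. For $Z>0$, put
$$t=(x,Z),\qquad e_1=(\xi e,c/Z),\qquad e_2=(e,0),\qquad p=t+e_1,$$
where $c$ is defined by $2\xi\langle e,x\rangle+2c+2\xi^2\|e\|^2=P'\xi^2\|e\|^2$. As $Z\to\infty$,
$$2\langle e_1,p\rangle\to P'\xi^2\|e\|^2,\qquad\|e_1\|^2\to\xi^2\|e\|^2,\qquad\|e_1+e_2\|^2\to(1+\xi)^2\|e\|^2.$$
Also $2\langle e_2,p\rangle<(R'+2\xi)\|e\|^2$. By (3.16), we can fix $Z$ such that
$$2\langle e_1,p\rangle>P\|e_1\|^2,\qquad2\langle e_1+e_2,p\rangle<\varepsilon\|e_1+e_2\|^2.$$
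By the first inequality and Lemma 3.8, there is $\varphi$ whose Tseng step takes $p$ to $t$. By the second, $x^0:=p-\varepsilon(e_1+e_2)$ satisfies $\|x^0\|>\|p\|$. For $\delta,\omega$ near $1$, Lemma 3.8 gives $\phi$ whose Tseng step takes $x^0$ to $p$. Then
$$v^0=x^0,\qquad u^0=p,\qquad t^0=t,\qquad q^0=t-e_2,\qquad z^0=x^0.$$
Since $\phi(x^0)\ne0$, we have $x^0\notin\Gamma$.

(ii) Take $\phi=\varphi=0$ and $H_2=Q=\mathbb C$. If $\alpha>1/(L_1+1)$, choose $f$ and $x$ with $\langle d,x\rangle=0$ by Lemma 3.7. Let $H_1=\mathbb C$, $C=\mathbb Rx$, $A=g=I$ and $x^0=x$. Then $u^0=x-(1-\delta)\mu d$ and $z^0=\operatorname{proj}_C[u^0]=x$.

If $\sigma>1/(L_2+1)$, choose $g$ and $x$ in the same way. Let $H_1=C=\mathbb R$, $f=I$, $As=sx$ and $x^0=1$. Then $A^*(q^0-Au^0)=-\tau\langle d,x\rangle=0$. Thus $z^0=x^0$, while $Ax^0\notin\operatorname{Fix}(g)$. □

These examples use the other operations of Algorithm 3.1 to return the iterate to an unfavourable position. When those operations are absent, a larger range of weights is available.

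**Algorithm 3.2.** Let $L>1$, and let $f:D\to D$ be an $L$-Lipschitz pseudocontraction with $\operatorname{Fix}(f)\neq\emptyset$. Given $x^0\in D$, set $x^{k+1}=T^f_{\alpha,\mu}(x^k)$.

**Lemma 3.10.** *Let $f$ be as in Algorithm 3.2, and suppose that*
$$\frac{\alpha}{1+\alpha}\le\mu<M_L(\alpha)\qquad\text{or}\qquad\mu<m_L(\alpha).\tag{3.17}$$
*There are $K\ge0$ and $c>0$, depending only on $L,\alpha,\mu$, such that for each $z\in\operatorname{Fix}(f)$ the function $V_z(x)=\|x-z\|^2+K\|x-f(x)\|^2$ satisfies*
$$V_z\big(T^f_{\alpha,\mu}(x)\big)\le V_z(x)-c\|x-f(x)\|^2,\qquad\forall x\in D.$$

*Proof.* If $\mu<m_L(\alpha)$, Lemma 3.6 gives the assertion with $K=0$. In the other case, put
$$\Delta=2\alpha-\mu(1+2\alpha+\alpha^2L^2),\qquad c_1=(1-\mu)^2-L^2\mu^2,\qquad c_2=1-\mu-L^2(\alpha-\mu).$$
Then $\Delta>0$. Since $1+\alpha^2L^2\ge2\alpha L$, we have $\mu<M_L(\alpha)\le1/(L+1)$, so $c_1>0$.

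Write $x^+=x-\mu d$ and $a^+=x^+-f(x^+)$. By (3.9) and (3.10),
$$\|x-z\|^2-\|x^+-z\|^2\ge\mu\Delta\|a\|^2+\mu^2U-2\mu(\alpha-\mu)Y.\tag{3.18}$$
We compensate for the last term by the change in the residual. The Lipschitz inequality at $x^+,y$ and the monotonicity of $I-f$ at $x,x^+$ read
$$\|a^+-(1-\mu)d\|\le L\|\alpha a-\mu d\|,\qquad\langle a-a^+,d\rangle\ge0.$$
Therefore
$$\begin{aligned}\|a\|^2-\|a^+\|^2&=\|a-(1-\mu)d\|^2-\|a^+-(1-\mu)d\|^2+2(1-\mu)\langle a-a^+,d\rangle\\
&\ge\|\mu a-(1-\mu)h\|^2-L^2\|(\alpha-\mu)a-\mu h\|^2\\
&=\big[\mu^2-L^2(\alpha-\mu)^2\big]\|a\|^2+c_1\|h\|^2-2\mu c_2\langle h,a\rangle\\
&=\mu(L^2-1)\Delta\|a\|^2-c_1U+2\mu c_2Y.\end{aligned}\tag{3.19}$$
Take $K=\mu^2/c_1$ and add $K$ times (3.19) to (3.18). The terms in $U$ cancel. The coefficient of $Y$ is
$$\frac{2\mu}{c_1}\big[\mu^2c_2-(\alpha-\mu)c_1\big]=\frac{2\mu(1-\mu)}{c_1}\big[\mu(1+\alpha)-\alpha\big]\ge0.$$
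The assertion follows with $c=\mu\Delta$. □

**Theorem 3.3.** (i) *Under (3.17), Algorithm 3.2 converges weakly to a fixed point of $f$, and $\sum_k\|x^k-f(x^k)\|^2<\infty$. If, in addition, $F:D\to D$ is a contraction and (C1) holds, the iteration*
$$x^{k+1}=\beta_kF(x^k)+(1-\beta_k)T^f_{\alpha,\mu}(x^k)\tag{3.20}$$
*converges strongly to $\hat x=\operatorname{proj}_{\operatorname{Fix}(f)}F(\hat x)$.*

(ii) *If $\mu\ge M_L(\alpha)$ or $\alpha\ge1/L$, there is a linear $L$-Lipschitz pseudocontraction of $\mathbb C$ for which Algorithm 3.2 does not converge to a fixed point from any $x^0\neq0$.*

*Proof.* (i) By Lemma 3.10, the squared residuals are summable and $V_z(x^k)$ converges for each $z\in\operatorname{Fix}(f)$. Hence $\|x^k-z\|$ converges. Lemma 2.2 and Opial's lemma give weak convergence.

For (3.20), apply Lemma 3.9 with $z^k=T^f_{\alpha,\mu}(x^k)$, $W(x)=\sqrt K\,\|x-f(x)\|$ and $r_k=\|x^k-f(x^k)\|$. Condition (a) follows from Lemmas 3.6 and 3.10, and (b) from Lemma 2.2.

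(ii) If $\mu\ge M_L(\alpha)$, the operator (3.11) satisfies
$$\|T^f_{\alpha,\mu}(x)\|^2=\|x\|^2+\mu(\mu-M_L(\alpha))\|d\|^2\ge\|x\|^2.$$
If $\alpha\ge1/L$, the operator $f(x)=-x/\alpha$ satisfies $T^f_{\alpha,\mu}=I$. In both cases $\operatorname{Fix}(f)=\{0\}$. □

**Corollary 3.1.** (i) *Given $\alpha,\sigma,\lambda,\nu$ and (C1), one can choose $\mu,\tau,\varepsilon$ so that Algorithm 3.1 converges to a point of $\Gamma$ for all data satisfying (A) and all $\delta,\omega\in(0,1)$ if and only if $\alpha<1/(L_1+1)$ and $\sigma<1/(L_2+1)$.*

(ii) *Given $\alpha$, one can choose $\mu$ so that Algorithm 3.2 always converges weakly to a fixed point if and only if $\alpha<1/L$.*

*Proof.* (i) If both inequalities hold, then (C2) and (C3) hold for small $\mu,\tau,\varepsilon$. Otherwise $m_{L_1}(\alpha)=0$ or $R=0$, and Theorem 3.2(i) applies.

(ii) The inequality $\alpha/(1+\alpha)<M_L(\alpha)$ is equivalent to $\alpha<1/L$. Apply Theorem 3.3. □

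## APPENDIX

We give a proposition and an example showing that the range of convergence for affine operators is strictly larger than the range for all Lipschitz pseudocontractions.

**Proposition A.1.** *Let $f:H\to H$ be an affine $L$-Lipschitz pseudocontraction, $z\in\operatorname{Fix}(f)$ and $\alpha<1/L$. Then $2\langle d,x-z\rangle\ge M_L(\alpha)\|d\|^2$. Hence the conclusions of Theorem 3.3(i) hold for every $\mu<M_L(\alpha)$.*

*Proof.* At $p=(\alpha x+y)/(1+\alpha)=x-\alpha a/(1+\alpha)$, we have $p-f(p)=d/(1+\alpha)$. Thus $\langle d,p-z\rangle\ge0$, and
$$2\langle d,x-z\rangle\ge\frac{2\alpha}{1+\alpha}\langle d,a\rangle\ge\frac{\alpha}{1+\alpha}\Big[\|d\|^2+(1-\alpha^2L^2)\|a\|^2\Big]\ge M_L(\alpha)\|d\|^2.$$
The last step uses (3.9). The inequality of Lemma 3.10 now holds with $K=0$, and the proof of Theorem 3.3(i) applies. □

**Example A.1.** *Let $L>1$ and $\mu_0\in(0,1)$, and suppose that $n=1/(\mu_0(L+1))$ is not an integer. For every $(\alpha,\mu)$ in some neighbourhood of $(1/L,\mu_0)$, there is an $L$-Lipschitz pseudocontraction $f$ of $\mathbb R^5$, with $\operatorname{Fix}(f)=\{0\}$, for which Algorithm 3.2 has an exponentially growing orbit.*

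We start from a linear map that narrowly violates both hypotheses on $f$. We then correct it without changing its values along an orbit.

*Step 1: the linear map.* Let $\theta=2\pi/N$ with $N$ a large integer, and let $|\alpha-1/L|\le\theta^2$ and $|\mu-\mu_0|\le\theta^2$. All implied constants depend only on $L$ and $\mu_0$.

For a linear map $\Lambda$, we have $T^\Lambda_{\alpha,\mu}=\Pi(\Lambda)$, where
$$\Pi(\ell)=1+\mu(\ell-1)(1+\alpha\ell).$$
The polynomial $\Pi-1$ has simple zeros at $1$ and $-1/\alpha$. Its derivatives there are $\pm\mu(1+\alpha)=\pm1/(nL)+O(\theta^2)$. Hence there are $\ell_1,\ell_2\in\mathbb C$ and $\ell_3\in\mathbb R$ with
$$\Pi(\ell_1)=\Pi(\ell_2)=e^{\theta^2+i\theta},\qquad\Pi(\ell_3)=e^{\theta^2},$$
$$\ell_1=1+inL\theta+O(\theta^2),\qquad\ell_2=-L-inL\theta+O(\theta^2),\qquad\ell_3=-L+O(\theta^2).\tag{A.21}$$
The numbers $\rho_j=1-\alpha+\alpha\ell_j$ satisfy $\rho_1=1+in\theta+O(\theta^2)$ and $\rho_2,\rho_3=-1/L+O(\theta)$.

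On $\mathbb R^5=\mathbb C\times\mathbb C\times\mathbb R$, let $\Lambda=\operatorname{diag}(\ell_1,\ell_2,\ell_3)$. For $j\in\mathbb Z$, put
$$X_j=\big(e^{ij\theta},\sqrt\theta\,e^{ij\theta},\sqrt\theta\big),\qquad X_j'=(1-\alpha)X_j+\alpha\Lambda X_j=\big(\rho_1e^{ij\theta},\sqrt\theta\,\rho_2e^{ij\theta},\sqrt\theta\,\rho_3\big).$$
Let $S=\{tX_j,\ tX_j':t\ge0,\ j\in\mathbb Z\}$. We write points of $\mathbb R^5$ as $(p,q)$ with $p\in\mathbb C$ and $q\in\mathbb C\times\mathbb R$.

*Step 2: on $S$, each of $p,q$ is a Lipschitz function of the other.* We claim that, for a constant $K$ independent of $N$ and all $(p,q),(p',q')\in S$,
$$|p-p'|\le K\theta^{-1/2}\|q-q'\|,\qquad\|q-q'\|\le K\theta^{-1/2}|p-p'|.\tag{A.22}$$
For a pair $tX_j,t'X_l$ or a pair $tX_j',t'X_l'$, put $b=|te^{ij\theta}-t'e^{il\theta}|$. Since $|t-t'|\le b$, we have $|p-p'|\asymp b$ and $\|q-q'\|\asymp\sqrt\theta\,b$. This gives (A.22).

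Now consider a pair $tX_j,t'X_l'$. The last coordinates of $X_j$ and $X_l'$ have opposite signs, so $\|q-q'\|\asymp\sqrt\theta\,(t+t')$. Also $|p-p'|=O(t+t')$, which gives the first inequality.

For the second, note that $\arg\rho_1=n\theta+O(\theta^2)$ and $2\pi\in\theta\mathbb Z$. For large $N$, the angle $\gamma\in[0,\pi]$ between $e^{ij\theta}$ and $\rho_1e^{il\theta}$ is therefore at least $\frac12\operatorname{dist}(n,\mathbb Z)\,\theta$. As $n\notin\mathbb Z$,
$$|p-p'|\ge(t+|\rho_1|t')\sin(\gamma/2)\ge c\,\theta(t+t')$$
with a constant $c>0$. This proves (A.22).

*Step 3: the operator.* By (A.22) and Kirszbraun's theorem, there are $K\theta^{-1/2}$-Lipschitz maps $G_1:\mathbb C\times\mathbb R\to\mathbb C$ and $G_2:\mathbb C\to\mathbb C\times\mathbb R$ with $G_1(q)=p$ and $G_2(p)=q$ for $(p,q)\in S$. Define
$$f(p,q)=\Lambda(p,q)+\theta^{3/2}\big(G_1(q)-p,\ q-G_2(p)\big).$$
Then $f=\Lambda$ on $S$, and in particular $f(0)=0$.

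Take any $x=(p,q)$ and $x'=(p',q')$ in $\mathbb R^5$, and put $u=|p-p'|$ and $v=\|q-q'\|$. By (A.21),
$$\begin{aligned}\|x-x'\|^2-\langle f(x)-f(x'),x-x'\rangle&\ge\big(\theta^{3/2}-O(\theta^2)\big)u^2+\big(1+L-O(\theta^{3/2})\big)v^2-2K\theta uv\\
&\ge\big(\theta^{3/2}-O(\theta^2)\big)u^2+\big(L-O(\theta^{3/2})\big)v^2.\end{aligned}$$
Thus $I-f$ is strongly monotone for large $N$, and $\operatorname{Fix}(f)=\{0\}$. Likewise,
$$\begin{aligned}\|f(x)-f(x')\|^2&\le\big(|\ell_1-\theta^{3/2}|u+K\theta v\big)^2+\Big(\max_{j=2,3}|\ell_j+\theta^{3/2}|\,v+K\theta u\Big)^2\\
&\le\big(1+O(\theta^2)\big)u^2+\big(L^2-2L\theta^{3/2}+O(\theta^2)\big)v^2+O(\theta)uv.\end{aligned}$$
The last term is at most $\frac12(L^2-1)u^2+O(\theta^2)v^2$. Hence $f$ is $L$-Lipschitz for large $N$. Fixing such an $N$ also fixes the neighbourhood of $(1/L,\mu_0)$.

*Step 4: the orbit.* The Ishikawa step from $tX_j$, $t\ge0$, evaluates $f$ only at $tX_j$ and $tX_j'$. Both points lie in $S$, so
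$$T^f_{\alpha,\mu}(tX_j)=t\,\Pi(\Lambda)X_j=te^{\theta^2}X_{j+1}.$$
Starting from $x^0=X_0$, we obtain $x^k=e^{k\theta^2}X_k$. The iteration (3.20) with $F=0$ and $\beta_k\to0$ is unbounded too, since it gives $x^k=e^{k\theta^2}\prod_{j<k}(1-\beta_j)\,X_k$. □

**Remark A.1.** Let $\mathcal C_L$ be the set of pairs $(\alpha,\mu)\in(0,1)^2$ for which Algorithm 3.2 always converges weakly to a fixed point. By Theorem 3.3, its closure contains $(1/L,1/(L+1))$. By the same theorem and Example A.1, its closure can contain a point $(1/L,\mu)$ with $\mu>0$ only if $\mu=1/(n(L+1))$ for a positive integer $n$. For affine operators, the corresponding closure contains the whole segment $\{1/L\}\times[0,1/(L+1)]$.

We have not decided whether the integers $n\ge2$ occur, and we have not fully determined $\mathcal C_L$ in the region $\alpha_L<\alpha<1/L$, $m_L(\alpha)\le\mu<\alpha/(1+\alpha)$. Outside this region, Theorem 3.3 determines it exactly. For Algorithm 3.1, the equality cases of (C2) and (C3), and the exact range for one fixed pair $(\delta,\omega)$, also remain open.
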